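# Fitting a Least Squares Piecewise Linear Continuous Curve to Data with Few Inflections

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kundu and Ubhaya showed that a best weighted least squares fit to $n$ points by a continuous curve of two linear segments consists of two regression lines, provided that the weight of one point may be split between them. We ask how many weights an optimal curve of $k$ segments splits, and in how many ways such splitting can occur. Both numbers are bounded in terms of the number $s$ of inflections of the data (sign changes of their second divided differences), independently of $n$, $k$, and the weights. An optimal curve splits at most $\lfloor s/2\rfloor$ weights, and this bound is attained for every even $s$. On any range of consecutive data points, at most $\gamma^s$ sequences of regression lines joined at split points satisfy the optimality conditions, where $\gamma=(1+\sqrt{13})/2<2.31$. We obtain an algorithm which computes an optimal fit with free knots in $O(\gamma^s kn^3)$ arithmetic operations. The problem is therefore solvable in polynomial time for arbitrary $k$ whenever $s=O(\log n)$.

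**Keywords**—Least squares regression, Piecewise linear continuous curve, Free knots, Weight splitting, Inflections, Fixed-parameter algorithms.

## 1. INTRODUCTION

A function given by a table of values is often replaced by a continuous curve made of linear segments, for instance in fuzzy rule bases [1] and in mixed-integer models [2]. When the joints are free, the least squares choice of the curve is a nonconvex problem. Kundu and Ubhaya [1] solved it for two segments in $O(n)$ time by means of a simple principle. Each segment of an optimal curve is a regression line, once the weight of a data point at the joint has been suitably divided between the two segments. With many segments, the split weights couple the regressions to one another. We study how much of this coupling can occur.

### The $k$-Linear Fit Problem and Its Split Weights

Let $p_i=(x_i,y_i)$, $1\le i\le n$, be given, with $n\ge3$, $x_1<\cdots<x_n$, and weights $w_i>0$. A *$k$-linear curve* is a continuous piecewise linear function $f$ on $[x_1,x_n]$ with at most $k-1$ *knots*, that is, interior points where the slope changes. An *optimal fit* is such a curve minimizing

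$$E=\sum_i w_i\,(y_i-f(x_i))^2 .$$

For $z\in R^n$, put

$$d_i(z)=\frac{z_{i+1}-z_i}{x_{i+1}-x_i}-\frac{z_i-z_{i-1}}{x_i-x_{i-1}},\qquad 2\le i\le n-1 .$$

The number $s$ of *inflections* of the data is the number of sign changes in $d_2(y),\ldots,d_{n-1}(y)$, zeros being ignored. Suppose the data tabulate a differentiable function whose derivative has $q+1$ intervals of monotonicity. Then $s\le q$ by the mean value theorem. Thus $s\le1$ for a logistic curve and $s\le2$ for a Gaussian curve, however many points are taken.

In this article, we extend weight splitting to all $k$ (Section 2). We then show that at most $\lfloor s/2\rfloor$ weights are split, and that the number of ways to split them is bounded by a function of $s$ alone (Section 3). The second fact is the main one. The first fact by itself leaves about $n^{s/2}$ placements of the split points to be examined, whereas the second leads to an algorithm of complexity $O(\gamma^skn^3)$ (Section 4). Throughout, $\gamma=(1+\sqrt{13})/2$.

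The classical exact method, due to Hudson [3] and developed in [4], enumerates the positions of the knots relative to the data. It examines on the order of $n^{k-1}$ cases for fixed $k$. The algorithm of [5] for ReLU networks is of the same enumerative kind. Mixed-integer formulations appear in [2,6], and dynamic programs for knots restricted to a grid appear in [7,8]. None of these methods comes with a polynomial bound when $k$ is part of the input. Polynomial algorithms are known when continuity is dropped [9], and for a single knot shared by several responses [10]. Convex target functions have long been known to be special [11]. In particular, the tridiagonal structure of the knot equations was used in [12] to prove uniqueness for certain convex functions. We know of no earlier bound on the split weights, or on the cost of an exact fit, in terms of the inflections of the data.

## 2. BASIC OBSERVATIONS AND RESULTS

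A *cover* of $z\in R^n$ is a partition of $\{i:d_i(z)\ne0\}$ into singletons and pairs $\{i,i+1\}$ with $d_i(z)d_{i+1}(z)>0$. Let $\kappa(z)$ be the least number of members of a cover. The following lemma is known in substance [13,14].

LEMMA 2.1. *A vector $z$ is the vector of values of a $k$-linear curve at $x_1,\ldots,x_n$ if and only if $\kappa(z)\le k-1$. An optimal fit exists.*

PROOF. Write $f$ as an affine function plus $\sum_h\Delta_h(x-u_h)_+$. The knot $u_h$ contributes to $d_i(z)$ only if $x_{i-1}<u_h<x_{i+1}$, and its contribution then has the sign of $\Delta_h$. Assign each $i$ with $d_i(z)\ne0$ to a knot whose contribution has the sign of $d_i(z)$. This gives a cover with at most $k-1$ members.

Conversely, join the points $(x_i,z_i)$ by chords. For each pair $\{i,i+1\}$ of a cover, replace the chord over $[x_i,x_{i+1}]$ by the extensions of the two neighboring chords. These meet inside the interval, because $d_i(z)d_{i+1}(z)>0$. The resulting curve has one knot for each member of the cover.

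Finally, $\{z:\kappa(z)\le k-1\}$ is a finite union of closed cones, so $E$ attains its minimum on it. ∎

Every segment of the curve just constructed contains a chord. Hence the requirement in [1] that each segment have a data point in its support does not change the optimal error.

To describe split weights, let $p_i$ occupy the interval $[i-1,i]$ of a parameter line, and regard $y$ as a function of the abscissa. For an interval $C\subset[0,n]$, define

$$\langle g,\varphi\rangle_C=\sum_i w_i\,\bigl|C\cap[i-1,i]\bigr|\,g(x_i)\varphi(x_i).$$

A line $L$ is a *regression line on $C$* if $\langle y-L,\varphi\rangle_C=0$ for every affine $\varphi$. We call the end points of such intervals *cuts*. A cut $\tau=j-1+\lambda$ with $0<\lambda<1$ splits $w_j$ into $\lambda w_j$ and $(1-\lambda)w_j$. An integer cut splits nothing.

The next theorem extends the principle of [1]. Its proof uses the twice-summed residual, which is familiar from convex regression [15].

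THEOREM 2.2. *Let $f$ be an optimal fit with knots $u_1<\cdots<u_K$, slope changes $\Delta_1,\ldots,\Delta_K$, and lines $L_1,\ldots,L_{K+1}$. There are cuts $0=\tau_0\le\tau_1\le\cdots\le\tau_{K+1}=n$ with the following properties.*

(a) *$L_h$ is a regression line on $[\tau_{h-1},\tau_h]$, and $f=L_h$ at the points which have positive weight there.*

(b) *If $\tau_h$ is not an integer and $j=\lceil\tau_h\rceil$, then $u_h=x_j$ and $\Delta_h(f(x_j)-y_j)>0$.*

PROOF. Let $\rho_i=y_i-f(x_i)$ and $R(u)=\sum_i w_i\rho_i(u-x_i)_+$. By optimality, $\rho$ is orthogonal to $1$, $x$, and each $(x-u_h)_+$. Hence $R(u)=\sum_i w_i\rho_i(x_i-u)_+$ and $R(u_h)=0$.

Moving the knot $u_h$ to $u$ changes $E$ by $-2\Delta_hR(u)+O((u-u_h)^2)$. Taking one-sided derivatives, we obtain

$$\Delta_h\sum_{x_i<u_h}w_i\rho_i\;\ge\;0\;\ge\;\Delta_h\sum_{x_i\le u_h}w_i\rho_i. \tag{2.1}$$

If one of these two sums vanishes, let $\tau_h$ be its number of terms. Otherwise $u_h=x_j$ for some $j$ with $\Delta_h\rho_j<0$. In that case there is a unique $\lambda\in(0,1)$ with $\sum_{i<j}w_i\rho_i+\lambda w_j\rho_j=0$, and we let $\tau_h=j-1+\lambda$.

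In both cases $\rho$ is orthogonal on $[0,\tau_h]$ to $1$. Since $R(u_h)=0$, it is also orthogonal there to $u_h-x$. The cuts are nondecreasing, and a point of positive weight in $[\tau_{h-1},\tau_h]$ lies in the closed interval of the $h$th segment. Subtracting the relations for consecutive cuts gives (a). ∎

We say that $f$ *splits* $w_j$ if $x_j$ is a knot at which neither sum in (2.1) vanishes.

A *chain* of length $t\ge1$ starting at $p_l$ consists of cuts $l-1=\tau_0<\tau_1<\cdots<\tau_t<n-1$ and lines $L_1,\ldots,L_t$. The cuts $\tau_1,\ldots,\tau_t$ are not integers. With $j_0=l$ and $j_h=\lceil\tau_h\rceil$, we require the following.

(C1) $L_h$ is a regression line on $[\tau_{h-1},\tau_h]$.

(C2) $L_h(x_{j_h})-y_{j_h}$ is nonzero. Its sign is denoted by $\varepsilon_h$.

(C3) For $h<t$, the line $L_{h+1}$ meets $L_h$ at $x_{j_h}$, and the change of slope has the sign $\varepsilon_h$.

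A *block* on $\{l,\ldots,r\}$ with $t\ge1$ splits is such a chain, with $\tau_t<r$, together with a regression line $L_{t+1}$ on $[\tau_t,r]$ for which (C3) holds at $h=t$. The block with no splits is the regression line on $[l-1,r]$. For $l=r$, only its value $y_l$ matters, and it counts as one block.

A block determines fitted values $z_l,\ldots,z_r$. By Theorem 2.2, the integer cuts divide the values of an optimal fit into blocks. Similar decompositions are used in [3,4].

LEMMA 2.3. *The residual of a regression line on $C$ either vanishes at all points of positive weight in $C$, or has at least two sign changes on them.*

PROOF. Otherwise some affine $\varphi$ has the sign of the residual wherever the residual is nonzero. Then $\langle y-L,\varphi\rangle_C>0$, a contradiction. ∎

The second alternative holds on every segment of a chain, and on every segment of a block with a split. In particular, $j_h\ge j_{h-1}+2$, and $r\ge j_t+2$ for a block.

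## 3. MAIN RESULTS

Partition $\{2,\ldots,n-1\}$ into consecutive intervals $J_0,\ldots,J_s$, called *runs*, so that $\omega_cd_i(y)\ge0$ for $i\in J_c$. Here the signs $\omega_c=\pm1$ alternate, and we continue them alternately to all integers $c$. Thus $\omega_cy$ is convex on $J_c$.

Consider the $h$th cut of a chain, and let $j_h\in J_c$. Define $\nu_h$ as follows.

- $\nu_h=0$ if $\omega_c=\varepsilon_h$.
- $\nu_h=1$ if $\omega_c=-\varepsilon_h$ and $\varepsilon_h(L_h-y)$ is negative at some $i\in J_c$ with $j_{h-1}\le i<j_h$.
- $\nu_h=-1$ in the remaining case.

Put $c_h=c+\nu_h$, so that $\omega_{c_h}=\varepsilon_h$. The *type* of the chain is the sequence of pairs $(c_h,\nu_h)$, $1\le h\le t$. It determines each sign $\varepsilon_h$ and the run containing each $j_h$. The type of a block is that of its chain, and is empty if the block has no splits.

When $\nu_h=1$, the function $\varepsilon_h(L_h-y)$ is convex on $J_c$, negative somewhere before $j_h$, and positive at $j_h$. Hence

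$$\nu_h=1\quad\Longrightarrow\quad\varepsilon_h(L_h(x_i)-y_i)>0\ \text{ for all } i\in J_c,\ i\ge j_h. \tag{3.1}$$

LEMMA 3.1. *In a chain, $c_1\ge1$, $c_{h+1}\ge c_h+2$, and $c_t\le s+1$. In a block, $c_t\le s-1$. If one block lies to the left of another, then every value $c_h$ of the second exceeds every such value of the first by at least two.*

PROOF. Call an interior index $i$ of a segment with line $L$ an *$\varepsilon$-peak* if $\varepsilon(y_i-L(x_i))>0$ and $\varepsilon d_i(y)<0$. Its run has sign $-\varepsilon$. Suppose that $\varepsilon(y-L)$ is negative at two indices of the segment and positive somewhere between them. Then its first maximizer between them is an $\varepsilon$-peak.

Let $j_h\in J_c$, and consider an $\varepsilon_h$-peak in a run $J_{c'}$. The difference $c'-c_h$ is odd.

- If the peak belongs to segment $h$, then $c'\le c$, and $c'\ne c$ when $\nu_h=-1$ by definition. Therefore $c'<c_h$.
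- If the peak belongs to segment $h+1$, then $c'\ge c$, and $c'\ne c$ when $\nu_h=1$ by (3.1) and (C3). Therefore $c'>c_h$.

By Lemma 2.3, each segment adjoining the $h$th cut contains an $\varepsilon_h$-peak. This proves $c_1\ge1$, the bound $c_t\le s-1$ for a block, and the last assertion. The bound $c_t\le s+1$ holds by definition.

Now consider the segment between cuts $h$ and $h+1$. If $\varepsilon_h=\varepsilon_{h+1}$, then the index of the run of one peak lies strictly between $c_h$ and $c_{h+1}$. If $\varepsilon_h=-\varepsilon_{h+1}$, then the residual has at least three sign changes. The segment then contains an $\varepsilon_h$-peak followed by an $\varepsilon_{h+1}$-peak. In either case $c_{h+1}\ge c_h+2$. ∎

THEOREM 3.2. *For every $k$ and all positive weights, an optimal fit splits at most $\lfloor s/2\rfloor$ weights. For every even $s$, there are data and a value of $k$ for which the optimal fit is unique and splits $s/2$ weights.*

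PROOF. By Lemma 3.1, the values $c_h$ from all blocks of the fit lie in $\{1,\ldots,s-1\}$ and differ pairwise by at least two. This gives the bound.

For the example, let $n=2k+1$, $x_i=i$, and $w_i=1$. Let $f$ be a convex curve with knots at $3,5,\ldots,2k-1$. Put $y=f+\rho$, where

$$\rho=\alpha(-1,2,-2,2,\ldots,-2,2,-1),\qquad\alpha>0 .$$

Then $d_i(y)$ is negative for even $i$ and positive for odd $i$, so $s=2k-2$.

The values $z$ of an optimal fit satisfy $\|z-f\|\le2\|\rho\|$. For small $\alpha$, therefore, $d_i(z)>0$ at the $k-1$ knots of $f$. No two of these indices are adjacent, so each needs its own knot with a positive slope change. The fit is thus convex, and

$$\sum_i\rho_iz_i=-\alpha\sum_h d_{2h}(z)\le0=\sum_i\rho_if(x_i).$$

It follows that $\|y-z\|^2\ge\|\rho\|^2+\|f-z\|^2$, so $z=f$ at the data. Convexity and $d_{2h}(z)=0$ force the curve itself to be $f$. At each knot the sums in (2.1) are $\alpha$ and $-\alpha$, so $k-1$ weights are split. ∎

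In particular, no weight is ever split when the data are convex, concave, or S-shaped.

Our next theorem shows that chains of one type form an ordered family. As the first cut moves to the right, every other cut moves in a direction fixed by the type.

THEOREM 3.3. *Let $(\tau_h,L_h)$ and $(\tau'_h,L'_h)$ be two chains with the same starting point and the same type. Then, for all $h$,*

$$\operatorname{sign}(\tau'_h-\tau_h)=(-1)^{h-1}\varepsilon_1\varepsilon_h\operatorname{sign}(\tau'_1-\tau_1). \tag{3.2}$$

*Two blocks on the same range with the same type coincide.*

PROOF. Let $\eta_h=\varepsilon_h\operatorname{sign}(\tau'_h-\tau_h)$ and $\delta_h=L'_h-L_h$. We prove the following statements by induction on $h$.

(i) If $h\ge2$, then $\eta_h=-\eta_{h-1}$.

(ii) If $\eta_h=0$, then the first $h$ segments of the chains coincide.

(iii) Suppose $\eta_h\ne0$. Let $p\le q$ be the indices $j_h,j'_h$ in increasing order, and let $L^*_h$ be the $h$th line of the chain whose $h$th cut is smaller. Then $\eta_h\delta_h(x_q)<0$, and $\varepsilon_h(L^*_h-y)>0$ at $p,\ldots,q$.

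These statements are unaffected by exchanging the chains, or by changing the signs of $y$ and of all the lines. Statement (i) gives (3.2).

*The left end of segment $h$.* Write $\delta=\delta_h$. Let $a\le b$ be the indices $j_{h-1},j'_{h-1}$ in increasing order, and let $\sigma=\max(\tau_{h-1},\tau'_{h-1})$. Define

$$\mu(\varphi)=\langle L_h-y,\varphi\rangle_{[\tau_{h-1},\sigma]}-\langle L'_h-y,\varphi\rangle_{[\tau'_{h-1},\sigma]}=\sum_{i=a}^b\mu_i\varphi(x_i).$$

At least one of the two intervals here has length zero. If $h=1$, then $\mu=0$. If $h\ge2$ and $\eta_{h-1}=0$, then $\mu=0$ and $\delta(x_b)=0$. If $h\ge2$ and $\eta_{h-1}\ne0$, we claim that

$$\eta_{h-1}\mu_i>0\quad(a\le i\le b),\qquad\eta_{h-1}\delta(x_b)<0. \tag{3.3}$$

To see this, assume by symmetry that $\tau_{h-1}<\tau'_{h-1}$ and $\varepsilon_{h-1}=1$. By (C3), $L_h\ge L_{h-1}$ to the right of $x_a$. By (iii), it follows that $L_h-y>0$ at $a,\ldots,b$. Also, $L'_h(x_b)=L'_{h-1}(x_b)$, so $\delta(x_b)\le\delta_{h-1}(x_b)<0$. This proves (3.3).

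In all cases, the $h$th segments of both chains contain $p_b,p_{b+1},p_{b+2}$. For a segment starting at $p_b$, this follows from Lemma 2.3. For a segment starting earlier, the residual has a constant strict sign at $a,\ldots,b$, so both of its sign changes come later.

Now exchange the chains if necessary so that $\tau_h\le\tau'_h$, and put $C=[\sigma,\tau_h]$. The three points just named have positive weight in $C$. Let $Y=L_h-y$ and $U=L'_h-y=Y+\delta$. Subtracting the normal equations of the two lines gives, for all affine $\varphi$,

$$\langle\delta,\varphi\rangle_C=\mu(\varphi)-\langle U,\varphi\rangle_{[\tau_h,\tau'_h]}. \tag{3.4}$$

*Equal cuts.* Suppose $\tau_h=\tau'_h$, so that the last term of (3.4) is absent. If $\mu\ne0$, we may assume $\eta_{h-1}=1$. Taking $\varphi=1$ shows that $\delta$ is positive somewhere on $C$. Since $\delta(x_b)<0$, the function $\delta$ is increasing, and it is negative to the left of $x_b$. Taking $\varphi=\delta$ then gives $\langle\delta,\delta\rangle_C<0$, which is impossible. Hence $\mu=0$ and $\delta=0$, and (i) and (ii) hold.

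*Unequal cuts.* Suppose $\tau_h<\tau'_h$. We may assume $\varepsilon_h=1$, so that $\eta_h=1$. The indices $p=j_h$ and $q=j'_h$ lie in one run $J$. We have $Y(x_p)>0$, $U(x_q)>0$, and $p\ge b+2$. The common type gives the following information.

- If $\nu_h=0$, then $U$ and $Y$ are concave on $J$.
- If $\nu_h=-1$, then $U\ge0$ at $p,\ldots,q$.
- If $\nu_h=1$, then $U$ is convex on $J$, and $Y>0$ at $p,\ldots,q$ by (3.1).

In each of the three cases,

$$\delta(x_p)\ge0\ \text{ and }\ \delta(x_q)\ge0\quad\Longrightarrow\quad U\ge0\text{ at }p,\ldots,q. \tag{3.5}$$

We show that $\delta(x_b)>0$. Assume to the contrary that $\delta(x_b)\le0$. By (3.3), all $\mu_i$ are then nonnegative.

First suppose $\delta(x_p)\ge0$. Then $\delta$ is nondecreasing, so $\mu(\delta)\le0$ and (3.5) applies. Taking $\varphi=\delta$ in (3.4) gives $\delta=0$. Taking $\varphi=x-x_b$ now makes the left side zero and the right side negative, a contradiction.

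Next suppose $\delta(x_p)<0$. Then $\delta\le0$ on $C$ and $\delta(x_{b+1})<0$. We claim that the indices in $\{p,\ldots,q\}$ at which $U\ge0$ form an interval ending at $q$. This is clear for $\nu_h=-1$, and it follows from concavity for $\nu_h=0$.

For $\nu_h=1$, choose $m\in J$ with $j_{h-1}\le m<p$ and $Y(x_m)<0$. If $j_{h-1}<b$, then the $\mu_i$ are positive, and they are positive multiples of $Y(x_i)$ for $j_{h-1}\le i\le b$. So $m\ge b$ in any event. Thus $U(x_m)\le Y(x_m)<0$, and the claim follows from the convexity of $U$.

By the claim, there is $v\ge x_p$ with $U(x_i)(x_i-v)\ge0$ for $p\le i\le q$. Taking $\varphi=v-x$ makes the left side of (3.4) negative and the right side nonnegative. This is again a contradiction.

We have shown that $\delta(x_b)>0$. Hence $h=1$ or $\eta_{h-1}=-1$, which proves (i), and all $\mu_i$ are nonpositive. Taking $\varphi=1$ in (3.4), we see that

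$$\delta(x_p)\ge0\ \text{ and }\ U\ge0\text{ at }p,\ldots,q\ \text{ cannot both hold.} \tag{3.6}$$

If $\delta(x_q)\ge0$, then also $\delta(x_p)\ge0$, and (3.5) contradicts (3.6). So $\delta(x_q)<0$.

It remains to show that $Y>0$ at $p,\ldots,q$. This is already known for $\nu_h=1$. For $\nu_h=0$, it follows from concavity, since $Y(x_q)=U(x_q)-\delta(x_q)>0$. For $\nu_h=-1$, (3.6) gives $\delta(x_p)<0$, so $Y=U-\delta>0$ at these indices. This proves (iii) and completes the induction.

Finally, consider two blocks on $\{l,\ldots,r\}$ of the same type, with $t\ge1$ splits. The arguments for the left end and for equal cuts apply to their last segments, both of which end at $r$. They give $\eta_t=0$ and $L_{t+1}=L'_{t+1}$, so the blocks coincide by (ii). The case $t=0$ is immediate. ∎

Let $s(l,r)$ be the number of inflections of $p_l,\ldots,p_r$, taken to be zero for fewer than three points. The *pattern* of a chain is the sequence $(j_1,\varepsilon_1,\ldots,j_t,\varepsilon_t)$.

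COROLLARY 3.4. *There are at most $\gamma^{s(l,r)}$ blocks on $\{l,\ldots,r\}$. The chains starting at a given point have at most $2n\gamma^{s+2}$ distinct patterns.*

PROOF. Let $A_N$ count the sequences of pairs $(c_h,\nu_h)$, including the empty one, with $1\le c_h\le N$, $c_{h+1}\ge c_h+2$, and $\nu_h\in\{-1,0,1\}$. Then $A_{-1}=A_0=1$ and $A_N=A_{N-1}+3A_{N-2}$. Since $\gamma^2=\gamma+3$, we have $A_N\le\gamma^{N+1}$.

Apply Lemma 3.1 and Theorem 3.3 to the data $p_l,\ldots,p_r$ alone. They show that there are at most $A_{s(l,r)-1}$ blocks.

Chains have at most $A_{s+1}$ types. Within one type, each $j_h$ is a monotone function of $\tau_1$ by (3.2), and it is confined to one run. By Lemma 3.1, a run contains at most two of the $j_h$. Hence the pattern changes at most $2(n-2)$ times as $\tau_1$ increases. ∎

The number of blocks can indeed grow exponentially in $s$. In the example of Theorem 3.2, take $k=2q$, and let $f$ have knots only at $5,9,\ldots,4q-3$. Give the points $1,5,\ldots,4q+1$ a weight $W$, and divide their entries in $\rho$ by $W$. Let $\psi$ be $0$ at these points, $-1$ at $3,7,\ldots,4q-1$, and linear in between. Put $y=f+\rho+\alpha'\psi$ with $\alpha'>0$.

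For $S\subset\{3,7,\ldots,4q-1\}$, let $P_S$ denote least squares fitting with knots at $S$ and at the knots of $f$. Then $P_Sy=f+\alpha'P_S\psi$. As $W\to\infty$, the fit $P_S\psi$ tends to $\psi$ or to $0$ on each interval $[4h-3,4h+1]$, according as the midpoint is in $S$ or not. Take $W$ large and then $\alpha'$ small. All slope changes of $P_Sy$ are then positive, and the sums in (2.1) are close to $\alpha$ and $-\alpha$. Every $S$ therefore gives a block. Since $s=4q-2$, there are at least $2^{(s+2)/4}$ blocks on the full range.

## 4. ALGORITHM AND COMPUTATIONS

We now turn Corollary 3.4 into an algorithm. It first generates all blocks and then concatenates them by dynamic programming. It does not need to know $s$, the runs, or the types.

The normal equations become linear if we use weighted residuals in place of the fractions $\lambda$. Suppose a segment starts at $p_j$ with fitted value $z$, and receives the part $g$ of the weighted residual $w_j(y_j-z)$. Let it end at $p_{j'}$, where $j'\ge j+2$, and let its line be $L(x)=z+\beta(x-x_j)$. The normal equation for $\varphi=x_{j'}-x$ gives

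$$\beta=\frac{g\,(x_{j'}-x_j)+\sum_{j<i<j'}w_i(y_i-z)(x_{j'}-x_i)}{\sum_{j<i<j'}w_i(x_i-x_j)(x_{j'}-x_i)}. \tag{4.1}$$

The denominator is positive. Put $z'=L(x_{j'})$. The normal equation for $\varphi=1$ gives the part $F$ of the weighted residual at $p_{j'}$ which this segment must take, and hence the remainder $g'$:

$$F=-g-\sum_{j<i<j'}w_i(y_i-L(x_i)),\qquad g'=w_{j'}(y_{j'}-z')-F. \tag{4.2}$$

The segment ends at a noninteger cut of sign $\varepsilon'$ exactly when $\varepsilon'F<0$ and $\varepsilon'g'<0$. The fraction is then $\lambda=F/(F+g')$. The segment takes the full weight of $p_{j'}$ when $g'=0$.

Start at $j=l$ with $z=\theta$ and $g=w_l(y_l-\theta)$. For a fixed pattern, all subsequent values of $\beta$, $z'$, $F$, and $g'$ are affine functions of $\theta$, and the accumulated error is quadratic in $\theta$. Conditions (C1)–(C3) therefore hold exactly for $\theta$ in an open interval, which may be empty.

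We also need to compute $\kappa(z)$ from left to right. Scan $d_2(z),d_3(z),\ldots$ with a counter and a flag in $\{0,+,-\}$, both initially zero. If the next entry is zero, or has the sign of the flag, reset the flag to zero. Otherwise set the flag to the sign of the entry and increase the counter. A maximal string of $m$ entries of one strict sign contributes $\lceil m/2\rceil$, so the final count is $\kappa(z)$.

ALGORITHM 4.1 (for computing an optimal $k$-linear fit).

STEP 1. Compute the prefix sums of $w_i$, $w_ix_i$, $w_ix_i^2$, $w_iy_i$, $w_ix_iy_i$, and $w_iy_i^2$. Record the blocks on one or two points, for which $z=y$.

STEP 2. For each $l$, grow a tree of patterns from the empty pattern, which has $j=l$ and interval $I=R$. At a node with last index $j$ and interval $I$, do the following for $j'=j+2,\ldots,n$.

(a) Compute $\beta$, $z'$, $F$, $g'$, and the accumulated error as functions of $\theta$. Let $I'$ be the part of $I$ on which the change of slope at $x_j$ has the sign required by (C3). At the root, let $I'=I$.

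(b) If $g'(\theta)=0$ for some $\theta\in I'$, record the corresponding block on $\{l,\ldots,j'\}$. Store its error, its number of splits, and its first two and last two values.

(c) If $j'<n$, then for each $\varepsilon'=\pm1$, find the part of $I'$ on which $\varepsilon'F<0$ and $\varepsilon'g'<0$. If this part is nonempty, create a child with it as interval.

STEP 3. Concatenate blocks from left to right. The *state* of a concatenation covering $\{1,\ldots,r\}$ consists of

- the index $r$;
- the values $z_{r-1},z_r$, identified by the last block, or by the last two blocks if the last has only one point;
- the flag and counter after scanning through $d_{r-1}(z)$.

Discard states whose counter exceeds $k-1$, and keep the least error for each remaining state. Starting from the empty concatenation, extend each state at $r$ by every block starting at $r+1$.

STEP 4. Choose a state of least error at $r=n$, recover its vector $z$, and construct the curve as in Lemma 2.1. ∎

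THEOREM 4.2. *Algorithm 4.1 finds an optimal $k$-linear fit in $O(\gamma^skn^3)$ arithmetic operations and comparisons. For rational input, the fit is rational and all numbers computed have polynomial bit length.*

PROOF. The nodes in Step 2, apart from the roots, are exactly the patterns of chains. Hence every block is recorded. In Step 2(b) there is at most one admissible $\theta$, since otherwise there would be infinitely many blocks, contrary to Corollary 3.4.

By Lemma 2.1, each concatenation reaching $r=n$ gives a $k$-linear curve whose error is the sum of the errors of its blocks. By Theorem 2.2 and Lemma 2.1, the values of an optimal fit form such a concatenation. The state determines the effect of every continuation, so Step 3 finds the minimum.

By Corollary 3.4, each of the $n$ trees has $O(\gamma^sn)$ nodes. Each node tries fewer than $n$ values of $j'$, and the prefix sums give each trial a constant cost. Step 2 thus takes $O(\gamma^sn^3)$ operations.

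In Step 3, a transition also has constant cost. Only $d_r(z)$ and $d_{r+1}(z)$ involve values on both sides of the junction. Inside the new block, $d_i(z)$ vanishes except at the splits. By Lemma 2.3, each split is flanked by zeros, so it adds exactly one to the counter.

There are $O(kn\gamma^{s(1,r)})$ states at $r$, and at most $n\gamma^{s(r+1,n)}$ blocks start at $r+1$. Since $s(1,r)+s(r+1,n)\le s$, the transitions over all $r$ number $O(\gamma^skn^3)$.

For rational input, the passage from $(z,g)$ to $(z',g')$ is an affine map whose coefficients have polynomial length. A pattern composes at most $n$ of these maps. The interval end points, the values of $\theta$, and the block errors are obtained from such compositions by solving linear equations and evaluating quadratics. Step 3 adds at most $n$ block errors, and Step 4 intersects rational lines. All lengths are therefore polynomial. ∎

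We close with two remarks. One run of the algorithm gives optimal fits for all numbers of segments up to $k$, and hence also the best such fit under any increasing penalty on the number of knots. The bound is intended for tabulated functions and other data with few inflections. For very noisy data, $s$ is of order $n$, and Theorem 4.2 gives no polynomial bound. We do not claim that the base $\gamma$ or the exponent $3$ is best possible.
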